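\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Sharp Consistency Thresholds for Diffusion-Based Semi-Supervised Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirichlet classifier labels the nodes of a graph by diffusing heat from a few seeds and comparing the centered equilibrium temperatures. Bonald and De Lara proved its consistency on a deterministic block model and left the stochastic block model open. We solve this problem, for degrees down to the connectivity threshold. We find the order of the error exponent for arbitrarily unbalanced seeds. When the two largest seed sets are comparable, we find its exact value and the sharp threshold for recovering all labels. We also treat very few seeds: with $n$ nodes in equal blocks, degree $n^\alpha$ and $n^\beta$ seeds per block, the fraction of errors vanishes if and only if $(1-\beta)/\alpha$ is not an integer. In particular, adding seeds can destroy consistency. Finally, we show that centering over the unlabeled nodes only is inconsistent with three labels or more, which answers their other open question.
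\end{abstract}

\section{Introduction}

Heat diffusion is a standard way to extend labels from a few nodes of a graph, the \emph{seeds}, to all the others \cite{zhu}. Raw temperatures are biased, and shifting them improves the classification \cite{calder,bdl}. Bonald and De Lara \cite{bdl} proved that, after centering, every node is correctly labeled in the complete graph with weight $p$ inside blocks and weight $q<p$ between blocks. They raised two questions. Does consistency extend to the \emph{stochastic} block model, where $p$ and $q$ are edge probabilities? Does it hold if the mean temperature is taken over the unlabeled nodes only?

We answer both. For the first, we prove matching upper and lower bounds on the error exponent (Theorem \ref{th:exp}), and a criterion for consistency that applies down to one seed per block (Theorem \ref{th:few}). The criterion is not monotone in the number of seeds, a behavior that the deterministic model does not predict. The answer to the second question is positive for two labels and negative for three or more (Proposition \ref{pr:partial}).

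The closest results we know on random graphs are those of Avrachenkov and Dreveton. They show that label spreading makes a vanishing fraction of errors when the fraction $\eta$ of seeds does not vanish \cite{ad19}. For a relaxation of the maximum a posteriori estimator, with two blocks, mean degree $d$ and $p/q$ fixed, they bound the fraction of errors by $O(1/(\eta^3d))$ \cite{ad24}; their setting also allows noisy labels and sparser graphs. For balanced seeds and $p/q$ fixed, our bound is $e^{-c\eta d}$, and Theorem \ref{th:few} covers regimes where $\eta d\to0$. Personalized PageRank has been studied through its deterministic counterpart in \cite{kuk,akl,lcm,czr}. Other local algorithms are known to work with a vanishing fraction of seeds \cite{kms,clr}, and the information-theoretic threshold for exact recovery is known \cite{abh,mns,saad}. The thresholds obtained here are those of the Dirichlet classifier itself.

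Our proofs borrow three ideas: linearization by a leave-one-out argument, from the study of eigenvectors \cite{afwz}; the view of seeds as point sources \cite{calder}; and the counting of self-avoiding paths \cite{massoulie}.

Sections \ref{sec:dir} and \ref{sec:algo} recall the Dirichlet problem and the classifier. The results are stated in Section \ref{sec:analysis} and illustrated in Section \ref{sec:ex}. Section \ref{sec:conc} lists what remains open, and the appendix contains the proofs.

\section{Dirichlet problem on graphs}
\label{sec:dir}

\subsection{Equilibrium}

Let $G$ be a connected undirected graph on $n$ nodes, with adjacency matrix $A$, degrees $d_i$ and $D=\mathrm{diag}(d_i)$. Write $L=D-A$ and $P=D^{-1}A$, and let $\lambda_2(L)$ be the second smallest eigenvalue of $L$. Fix a non-empty set $S$ of seeds and call the other nodes \emph{free}. Given temperatures on $S$, there is a unique extension $T$ such that
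\[
(LT)_i=0\qquad\text{for all } i\notin S .
\]
Its entries lie between the smallest and the largest temperature of the seeds.

\subsection{Stability of the solution}

Let $Q=\Id-\frac1n11^\top$ be the centering matrix. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Centered temperatures obey a perturbation bound whose constant does not depend on $S$.

\begin{lemma}\label{lem:stab}
Let $L,L'$ be the Laplacians of two graphs on the same nodes. If $T$ and $T'$ agree on $S$, and $LT$ and $L'T'$ vanish outside $S$, then
\[
\lambda_2(L)\,\|QT-QT'\|\le\|(L-L')T'\|.
\]
\end{lemma}

\section{Node classification algorithm}
\label{sec:algo}

Let $S_1,\dots,S_K$ be the sets of seeds with labels $1,\dots,K$. The \emph{Dirichlet classifier} of \cite{bdl} computes, for each $k$, the equilibrium $T(k)$ with temperature $1$ on $S_k$ and $0$ on $S\setminus S_k$. A free node $i$ receives a label $k$ that maximizes $(QT(k))_i$. In the variant called \emph{partial centering}, one subtracts from $T(k)$ its mean over the free nodes instead.

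We compare labels two at a time. For $k\ne l$, set
\[
u=u^{kl}=Q\big(T(k)-T(l)\big).
\]
A free node $i$ with true label $k$ is correctly classified if $u^{kl}_i>0$ for all $l\neq k$. It is misclassified if $u^{kl}_i<0$ for some $l$.

\section{Analysis}
\label{sec:analysis}

\subsection{Stochastic block model}

The nodes are split into blocks $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$, with $K\ge2$ fixed. Block $V_k$ consists of a deterministic set $S_k$ of $s_k$ seeds and a set $F_k$ of free nodes. We write $s=|S|$ and order the labels so that
\[
s_1\ge s_2\ge\dots\ge s_K\ge1 .
\]
Let $W_{ij}=p$ if $i$ and $j$ are in the same block (including $i=j$), and $W_{ij}=q$ otherwise. The variables $A_{ij}$, $i<j$, are independent Bernoulli with means $W_{ij}$, and $A_{ii}=0$. The parameters may depend on $n$. We assume that, for some fixed $c_0\in(0,1)$ and all $k$,
\begin{equation}\label{eq:H}
|F_k|\ge c_0n,\qquad c_0p\le q<p,\qquad \bar d_k:=n_k(p-q)+nq\ge(1+c_0)\log n .
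\end{equation}
The last condition puts $G$ above the connectivity threshold, so that the classifier is well defined with probability tending to one (w.h.p.).

Let $\Err$ be the number of misclassified free nodes. The classifier is \emph{strongly consistent} if $\Err=0$ w.h.p., and \emph{weakly consistent} if $\Err/n\to0$ in probability. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$ and $x\ll y$ for $x/y\to0$. The symbols $O_P$ and $o_P$ denote orders in probability.

\subsection{Dirichlet problem}

The deterministic model of \cite{bdl} is the graph with weights $W$. Let $\bar L=\E L$ be its Laplacian and $w=w^{kl}$ the analogue of $u^{kl}$ on this graph. Define
\[
\theta_h=\frac{s_h(p-q)}{s_h(p-q)+nq},\qquad a_h=s_h+(n_h-s_h)\theta_h,\qquad m_h=\frac{a_h}{a_1+\dots+a_K}.
\]
In this notation, Lemma 1 of \cite{bdl} gives
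\begin{equation}\label{eq:w}
w_j=\begin{cases}b_h&j\in S_h,\\ \theta_hb_h&j\in F_h,\end{cases}
\qquad\text{where } b_h=1_{h=k}-1_{h=l}-m_k+m_l .
\end{equation}
Indeed, this vector has sum $\sum_ha_hb_h=0$, and $(Ww)_i=(p-q)a_hb_h=\bar d_hw_i$ for $i\in F_h$. We set
\[
\mu=(p-q)s_K,\qquad v=ps_2,\qquad I=\frac{\mu^2}{v}=\frac{(p-q)^2}{p}\,\frac{s_K^2}{s_2}.
\]
The quantity $I$ is a signal-to-noise ratio. When it is large, each score is close to a sum of independent variables, up to an event of very small probability.

\begin{lemma}\label{lem:lin}
Assume \eqref{eq:H} and $I\to\infty$. There is an event $\Omega$, with $\Pr(\Omega)\to1$, such that for all fixed $\delta,M>0$, all large $n$, all $k\ne l$ and all free nodes $i$,
\[
\Pr\big(\Omega\cap\{|d_iu_i-(Aw)_i|>\delta\mu\}\big)\le e^{-MI}.
\]
\end{lemma}

\subsection{Classification}

For $k\ne l$ and any $i\in F_k$, let
\[
\Phi_{kl}(t)=\sum_{j=1}^nW_{ij}\big(1-e^{-tw^{kl}_j}\big),\qquad J_{kl}=\max_{t\ge0}\Phi_{kl}(t),\qquad J=\min_{k\ne l}J_{kl}.
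\]
By \eqref{eq:w}, $\Phi_{kl}$ is an explicit concave function with $2K$ distinct terms. Our first main result identifies $J$ as the error exponent.

\begin{theorem}\label{th:exp}
Assume \eqref{eq:H} and $I\to\infty$. For the lower bounds on $\Err$, assume also that $p\to0$.
\begin{enumerate}
\item[(i)] For any seed distribution, $J\asymp I$ and w.h.p.
\[
\lfloor ne^{-CI}\rfloor\le\Err\le ne^{-cI}.
\]
\item[(ii)] If $s_1=O(s_2)$, then for each $\varepsilon>0$, w.h.p.
\[
\lfloor ne^{-(1+\varepsilon)J}\rfloor\le\Err\le ne^{-(1-\varepsilon)J}.
\]
\end{enumerate}
\end{theorem}

So the classifier is weakly consistent when $I\to\infty$, and strongly consistent when $I\ge C\log n$. In case (ii) the threshold is sharp: strong consistency holds if $\liminf J/\log n>1$, and fails if $p\to0$ and $\limsup J/\log n<1$.

\subsection{Classification with few seeds}

The condition $I\to\infty$ requires a typical node to have many seeds among its neighbors. We now drop it, and assume instead that
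\begin{equation}\label{eq:E}
n_1=\dots=n_K,\qquad s_K\ge c_0s,\qquad s\ll n .
\end{equation}
Let $d$ be the common value of the $\bar d_k$, and let
\[
\lambda=\frac{p-q}{p+(K-1)q}.
\]
Let $\Pi$ be the orthogonal projection that averages a vector over each block.

The next lemma describes the scores at distance at least $r$ from the seeds. Let $\Gamma$ be the set of nodes at distance exactly $r-1$ from $S$. For $j\in\Gamma$, let $\sigma(j)$ be the nearest seed of smallest index. Define $x_j=w_{\sigma(j)}$ for $j\in\Gamma$, and $x_j=0$ elsewhere.

\begin{lemma}\label{lem:few}
Assume \eqref{eq:H}, \eqref{eq:E} and $d\ge\log^6(n/s)$. Let $r=r_n\ge1$ be integers with $sd^{r-1}\ll n$, and let $\nu=\sqrt{s/(nd^r)}$. Then
\[
u=\lambda^r\,\Pi w+d^{-r}(\Id-\Pi)(A-W)x+e,\qquad\sum_{i:\,\mathrm{dist}(i,S)\ge r}|e_i|=o_P(n\nu).
\]
Moreover, only $o_P(n)$ nodes are at distance less than $r$ from $S$, and for each $h$ there are $(1+o_P(1))s_hd^{r-1}$ nodes $j\in\Gamma$ with $\sigma(j)\in S_h$.
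\end{lemma}

The first term is a signal of order $\lambda^rs/n$, and the second is a noise term. Comparing them gives our second main result.

\begin{theorem}\label{th:few}
Assume \eqref{eq:H} and \eqref{eq:E}. The Dirichlet classifier is weakly consistent if there are integers $r=r_n\ge1$ such that
\begin{equation}\label{eq:crit}
s\,d^{\,r-1}\ \ll\ n\ \ll\ s\,(\lambda^2d)^r .
\end{equation}
If $p\to0$ and $d\ge\log^6(n/s)$, this condition is also necessary. When it fails, there are $\varepsilon>0$ and a subsequence along which $\Err\ge\varepsilon n$ w.h.p.
\end{theorem}

The left inequality in \eqref{eq:crit} says that a typical node has no seed at distance less than $r$. The right one, which involves the Kesten--Stigum parameter $\lambda^2d$, says that the seeds at distance $r$ are numerous enough for a reliable vote. The integer $r$ need not be bounded.

\subsection{Partial centering}

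The second question of \cite{bdl} can be settled in the deterministic model.

\begin{proposition}\label{pr:partial}
Consider the graph with weights $W$, for any $p>q>0$, with at least one seed and one free node per block. If $K=2$, partial centering labels all free nodes correctly. If $K\ge3$, there are equal block sizes and numbers of seeds for which it misclassifies all free nodes of some block.
\end{proposition}

\section{Examples}
\label{sec:ex}

In this section the ratio $p/q$ is fixed.

\paragraph{Logarithmic degrees.}
Take two equal blocks, each with a fixed fraction $\eta\in(0,1)$ of seeds. Let $p=a\log n/n$ and $q=b\log n/n$, with $a>b>0$ and $a+b>2$. Put
\[
\phi(t)=a(1-e^{-t})+b(1-e^t),\qquad\theta=\frac{\eta(a-b)}{\eta(a-b)+2b}.
\]
By Theorem \ref{th:exp}, the threshold for strong consistency is
\[
\max_{t\ge0}\ \big[\eta\,\phi(t)+(1-\eta)\,\phi(\theta t)\big]=2 .
\]
Since $\theta<1$, the left side is strictly less than $\max\phi=(\sqrt a-\sqrt b)^2$. Hence the classifier does not reach the information-theoretic threshold $(\sqrt a-\sqrt b)^2=2$ of \cite{abh,mns}.

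\paragraph{Seed asymmetry.}
With two labels, $I\asymp ps_2$, so the order of the exponent does not depend on the number of seeds of the majority label. With three labels and $s_1=s_2$, we get $I\asymp ps_3^2/s_1$. Adding seeds to the two frequent labels then lowers the exponent.

\paragraph{Few seeds.}
Assume \eqref{eq:E}, with $d\asymp n^\alpha$ and $s\asymp n^\beta$, where $0<\alpha<1$ and $0\le\beta<1$. By Theorem \ref{th:few},
\[
\text{the classifier is weakly consistent}\iff\frac{1-\beta}{\alpha}\ \text{is not an integer}.
\]
For $d\asymp n^{2/5}$, it is consistent with one seed per block, inconsistent for $s\asymp n^{1/5}$, consistent for $s\asymp n^{2/5}$, and inconsistent again for $s\asymp n^{3/5}$.

\paragraph{Partial centering.}
Take three blocks of $100$ nodes, $p=10q$ and $(s_1,s_2,s_3)=(80,20,1)$ in the deterministic model. With partial centering, the free nodes of block 3 score about $0.061$ for label 1 and $0.020$ for label 3.

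\section{Conclusion}
\label{sec:conc}

The Dirichlet classifier remains consistent on the stochastic block model, with an explicit error exponent, provided the seeds are numerous enough. With fewer seeds, its consistency depends on the position of $n/s$ among the powers of the degree. The mean used for centering has to include the seeds.

Some cases are not covered. The exponent is known only up to a constant factor when $s_1\gg s_2$. The converse statements assume $p\to0$. Theorem \ref{th:few} requires equal blocks, and its converse is not proved for $d<\log^6(n/s)$.

\appendix
\section*{Appendix}

Asymptotic inequalities are understood for $n$ large enough.

\section{Proof of Lemma \ref{lem:stab}}

The vector $e=T-T'$ vanishes on $S$, so $e^\top LT=e^\top L'T'=0$. Since $1^\top L=1^\top L'=0$,
\[
\lambda_2(L)\|Qe\|^2\le e^\top Le=-(Qe)^\top(L-L')T'.
\]
The Cauchy--Schwarz inequality concludes. \qed

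\section{Preliminary estimates}

\paragraph{The deterministic solution.}
By \eqref{eq:H}, $s_h\le a_h\le s_h/c_0$. Hence $a_h(1-m_h)\asymp s_h(s-s_h)/s\asymp\min(s_h,s_2)$. Also $|b_h|\le2(1-m_h)$, $b_k\ge1-m_k$ and $b_l\le-(1-m_l)$. Let $\mu_{kl}=(p-q)a_kb_k$ be the value of $Ww$ on $F_k$. From \eqref{eq:w},
\begin{equation}\label{eq:wb}
\|w\|_\infty\le2,\qquad\|w\|_1\le C\min(s_2,s_k+s_l),\qquad\mu_{kl}\asymp(p-q)\min(s_k,s_2).
\end{equation}
In particular $\mu_{kl}\ge c\mu$. Note also that $I\le\mu\le v$.

\paragraph{The random graph.}
We use Theorem 5.2 of \cite{lr}: if the edges are independent, with probabilities at most $p$, and $np\ge c\log n$, then $\|A-\E A\|\le C\sqrt{np}$ with probability at least $1-1/n$. Here $\|\E A-W\|=p$. Next, the Chernoff bound
\[
\Pr(d_i\le\epsilon\,\E d_i)\le\exp\big(-(1-\epsilon+\epsilon\log\epsilon)\,\E d_i\big)
\]
is $o(1/n)$ for a small constant $\epsilon$, by \eqref{eq:H}. Similarly $\Pr(d_i>Cnp)=o(1/n)$. So the event
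\[
\Omega_0=\big\{\|A-W\|\le C\sqrt{np},\ \ cnp\le d_i\le Cnp\text{ for all }i\big\}
\]
holds w.h.p. Let $\bar D=\mathrm{diag}(W1)$. If $y$ is constant on blocks, then $\|y\|_\infty\le C\|y\|/\sqrt n$, so on $\Omega_0$,
\begin{equation}\label{eq:deg}
\|(D-\bar D)y\|\le\|y\|_\infty\|(A-W)1\|\le C\sqrt{np}\,\|y\|.
\end{equation}
Write a vector orthogonal to $1$ as $y+z$, with $\Pi y=y$ and $\Pi z=0$. Then $\bar Ly=nqy$ and $Wz=0$. On $\Omega_0$ we obtain
\begin{align*}
(y+z)^\top L(y+z)&=z^\top Dz-z^\top(A-W)z+nq\|y\|^2+(y+2z)^\top(L-\bar L)y\\
&\ge(cnp-C\sqrt{np})\,\|y+z\|^2 .
\end{align*}
Thus $\lambda_2(L)\ge cnp$ on $\Omega_0$, and Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:l2}
\|u-w\|\le\frac{C}{np}\|(L-\bar L)w\|\qquad\text{on }\Omega_0 .
\end{equation}
Finally, by independence of the edges and \eqref{eq:wb},
\begin{equation}\label{eq:var}
\E\|(L-\bar L)w\|^2\le p\sum_{i,j}(w_i-w_j)^2=2np\|w\|^2\le Cnv .
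\end{equation}

\paragraph{A tail bound.}
For deterministic $y\in[0,4]^n$ and $t>0$, we have $e^{ty_j}-1\le e^{4t}y_j$. Hence $\Pr((Ay)_i>\delta\mu)\le\exp(-t\delta\mu+e^{4t}p\|y\|_1)$. Taking $t=2M/\delta$ shows that, for fixed $\delta,M>0$,
\begin{equation}\label{eq:tail}
p\|y\|_1=o(\mu)\quad\Longrightarrow\quad\Pr\big((Ay)_i>\delta\mu\big)\le e^{-M\mu}\le e^{-MI}.
\end{equation}

\section{Proof of Lemma \ref{lem:lin}}

Let $\Omega$ be the event that $\Omega_0$ holds and $\|(L-\bar L)w^{kl}\|^2\le nv\sqrt I$ for all $k\ne l$. By \eqref{eq:var}, $\Pr(\Omega)\to1$. By \eqref{eq:l2}, on $\Omega$,
\begin{equation}\label{eq:l1}
p\|u-w\|_1\le p\sqrt n\,\|u-w\|\le C\mu I^{-1/4}.
\end{equation}

Fix a free node $i$. Deleting a node lowers $\lambda_2$ by at most one \cite{fiedler}, so $G-i$ is connected on $\Omega$. Let $T'$ be the equilibrium on $G-i$ with the same seed temperatures as $T(k)-T(l)$. Let $z$ be $T'$ minus its mean over these $n-1$ nodes, with $z=0$ if $G-i$ is disconnected. Then $\|z\|_\infty\le2$, and $z$ is independent of the edges at $i$.

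On $\Omega$, extend $T'$ by letting $T'_i$ be the average of $T'$ over the neighbors of $i$. Let $L'$ be the Laplacian of $G$ with the edges at $i$ removed. Then $L'T'$ vanishes outside $S$. The vector $(L-L')T'$ is zero at $i$ and equals $A_{ij}(T'_j-T'_i)$ at $j\ne i$, so its norm is at most $2\sqrt{d_i}$. Lemma \ref{lem:stab} gives $\|u-QT'\|\le C/\sqrt{np}$. Since $|(QT')_j-z_j|\le2/n$ for $j\ne i$, we get
\[
\sum_{j\ne i}(u_j-z_j)^2\le\frac{C}{np}.
\]
By Cauchy--Schwarz, both $\sum_{j\ne i}A_{ij}|u_j-z_j|$ and $p\sum_{j\ne i}|u_j-z_j|$ are at most $C$.

Set $y_j=|z_j-w_j|$ for $j\ne i$, and $y_i=0$. Using $d_iu_i=(Au)_i$ and \eqref{eq:l1}, we have on $\Omega$
\[
|d_iu_i-(Aw)_i|\le(Ay)_i+C,\qquad p\|y\|_1\le C\mu I^{-1/4}+C .
\]
The last bound is $o(\mu)$, because $\mu\ge I\to\infty$, and the event that it holds depends only on $G-i$. Condition on $G-i$ and, on that event, apply \eqref{eq:tail} with $\delta/2$ in place of $\delta$. \qed

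\section{Proof of Theorem \ref{th:exp}}

\paragraph{Step 1: the exponent.}
We have $\Phi_{kl}(0)=0$, $\Phi_{kl}'(0)=\mu_{kl}$, and
\begin{align}
\Phi_{kl}(t)&\ge t\mu_{kl}-Ct^2p\|w\|_1&&(0\le t\le1),\label{eq:phi1}\\
\Phi_{kl}''(t)&\le-qs_l(1-m_l)^2&&(t\ge0).\label{eq:phi2}
\end{align}
The second inequality keeps only the terms $j\in S_l$. By \eqref{eq:wb} and \eqref{eq:phi1}, there is a small constant $c_1$ such that, for all pairs,
\begin{equation}\label{eq:t1}
\Phi_{kl}(c_1\mu/v)\ge cI .
\end{equation}
Call $(k,l)$ \emph{critical} if $\mu_{kl}\le C\mu$ and $\Phi''_{kl}\le-cv$ on $[0,\infty)$. A critical pair has $J_{kl}\le CI$. Since $1-m_2\ge m_1\ge c$, the pair $(K,2)$ is critical if $K\ge3$, and $(1,2)$ is critical if $K=2$. This proves $J\asymp I$.

Now suppose $s_1=O(s_2)$. For every pair, $\mu_{kl}\asymp(p-q)s_k$ and $\Phi_{kl}''\le-cps_l$. By \eqref{eq:wb} and \eqref{eq:phi1}, $J_{kl}\ge c\mu_{kl}^2/(p(s_k+s_l))$. As $s_ks_l/(s_k+s_l)\ge s_K/2$, it follows that
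\begin{equation}\label{eq:Jkl}
ps_lJ_{kl}\ge c\,\mu\,\mu_{kl}\ge c\mu^2 .
\end{equation}
This has two consequences. First, if $J_{kl}=J$, then $J_{kl}\le C\mu^2/(ps_2)$, so $c\mu\le\mu_{kl}\le C\mu s_l/s_2$. Hence $s_l\asymp s_2$ and $\mu_{kl}\asymp\mu$: \emph{a pair that attains $J$ is critical}.

Second, take any pair and let $t^*$ maximize $\Phi_{kl}$. The bound on $\Phi_{kl}''$ gives $J_{kl}\ge cps_l(t^*)^2$. By concavity and \eqref{eq:Jkl}, the point $t=t^*J/J_{kl}$ satisfies
\begin{equation}\label{eq:t2}
\Phi_{kl}(t)\ge J,\qquad t\le\frac{CJ}{\sqrt{ps_lJ_{kl}}}\le\frac{C\mu}{v}.
\end{equation}

\paragraph{Step 2: upper bounds.}
For $i\in F_k$, we have $\E e^{-t(Aw)_i}\le e^{1-\Phi_{kl}(t)}$, where the $1$ accounts for the term $j=i$. For $0\le t\le C\mu/v$, Lemma \ref{lem:lin} and Markov's inequality yield
\[
\Pr(\Omega\cap\{u_i\le0\})\le\Pr\big((Aw)_i\le\delta\mu\big)+e^{-MI}\le e^{1-\Phi_{kl}(t)+C\delta I}+e^{-MI}.
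\]
Choose $t$ as in \eqref{eq:t1} for (i), and as in \eqref{eq:t2} for (ii). Take $\delta$ small and $M$ large, and sum over $i$ and $l$. This gives $\E[\Err1_\Omega]\le ne^{-cI}$ in case (i), and $\E[\Err1_\Omega]\le ne^{-(1-\varepsilon/2)J}$ in case (ii). Markov's inequality gives both upper bounds.

\paragraph{Step 3: lower bounds.}
Let $p\to0$. By Step 1, it is enough to show that $\Err\ge\lfloor ne^{-(1+\varepsilon)J_{kl}}\rfloor$ w.h.p.\ for a critical pair $(k,l)$. We may assume that $ne^{-(1+\varepsilon)J_{kl}}\ge1$.

Choose $H\subset F_k$ of size $\lceil n/I\rceil$. On $F_k$ we have $w_j=\mu_{kl}/\bar d_k>0$, so $p\sum_{j\in H}w_j=o(\mu)$. The variables
\[
Z_i=\sum_{j\notin H}A_{ij}w_j,\qquad i\in H,
\]
are independent and identically distributed. Fix $\delta\in(0,1)$ and let $t>0$ solve $\Phi_{kl}'(t)=-4\delta\mu$. Since the pair is critical, $t\le C\mu/v\le C$, with $C$ independent of $\delta$. Expanding the logarithm,
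\[
\log\E e^{-tZ_i}=-\Phi_{kl}(t)+o(t\mu)+O(pt^2v)=-\Phi_{kl}(t)+o(I).
\]
Consider the probability measure with density proportional to $e^{-tZ_i}$. Under it, the $A_{ij}$, $j\notin H$, are independent with means $W_{ij}e^{-tw_j}(1+O(pt|w_j|))$. So $Z_i$ has mean
\[
\Phi'_{kl}(t)+o(\mu)+O(ptv)=-4\delta\mu+o(\mu)
\]
and variance at most $Cv=o(\mu^2)$. It therefore lies in $[-5\delta\mu,-3\delta\mu]$ with probability at least $1/2$. Returning to the original measure,
\[
\Pr(Z_i\le-3\delta\mu)\ge\tfrac12e^{-5t\delta\mu}\,\E e^{-tZ_i}\ge e^{-J_{kl}-C\delta I}.
\]
For small $\delta$, the number of $i\in H$ with $Z_i\le-3\delta\mu$ is thus binomial with mean at least $B=ne^{-(1+\varepsilon/2)J_{kl}}$. Since $B\to\infty$, this number is at least $B/2$ w.h.p.

Such a node has $u_i<0$, unless $\sum_{j\in H}A_{ij}w_j>\delta\mu$ or $|d_iu_i-(Aw)_i|>\delta\mu$. By \eqref{eq:tail} and Lemma \ref{lem:lin}, the expected number of these exceptions on $\Omega$ is at most $2ne^{-MI}$, which is $o(B)$ for large $M$. So w.h.p.\ $\Err\ge B/4\ge ne^{-(1+\varepsilon)J_{kl}}$. \qed

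\section{Proof of Lemma \ref{lem:few}}

We work on $\Omega_0$ and put $\tau=r-1$. Note that $d\asymp np$. The hypotheses give
\begin{equation}\label{eq:par}
r\le1+\frac{d^{1/6}}{\log d},\qquad\frac{s}{\sqrt d}=n\nu\sqrt{\frac{sd^\tau}{n}}=o(n\nu).
\end{equation}
The expected number of nodes within distance $t$ of $S$ is at most $2sd^t$. For $t=\tau$, this is $o(n)$.

\paragraph{Step 1: the random walk.}
Write $P-W/d=D^{-1}(A-W)+(D^{-1}-d^{-1}\Id)W$. The range of $W$ consists of vectors constant on blocks, so \eqref{eq:deg} gives $\|P-W/d\|\le C/\sqrt d$. We have $QW/d=\lambda Q\Pi$ and $\lambda\le1-c_0$. Also $QP^t=(QP)^t$ for $t\ge1$, because $P1=1$. With $\rho=1-c_0/2$, we deduce that for $t\ge1$,
\begin{equation}\label{eq:op}
\|QP^t\|\le\rho^t,\qquad\|(\Id-\Pi)P^t\|\le\|QP^t-\lambda^tQ\Pi\|\le\frac{Ct\rho^t}{\sqrt d}.
\end{equation}
The matrix $P$ is a contraction of the spaces $\ell^1$ and $\ell^2$ weighted by the degrees, which are all comparable. So the matrices $P^t$ are bounded on $\ell^1$ and on $\ell^2$, uniformly in $t$.

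We also use symmetry. The law of $G$ and the event $\Omega_0$ are invariant under permutations within blocks. If a vector $\zeta$ is a function of $G$ that is equivariant under these permutations, then
\begin{equation}\label{eq:sym}
\E\Big[1_{\Omega_0}\sum_{j\in S}|\zeta_j|\Big]\le\frac{Ks}{n}\,\E\big[1_{\Omega_0}\|\zeta\|_1\big].
\end{equation}

\paragraph{Step 2: the sources.}
Let $g=u-Pu$ and $f=Lu/d=Dg/d$. Both vectors are supported on $S$ and have bounded entries, and $1^\top f=0$. Iterating $u=g+Pu$, and using $u=Qu$ and \eqref{eq:op},
\begin{equation}\label{eq:series}
u=\sum_{t\ge0}QP^tg .
\end{equation}
By \eqref{eq:l2}, \eqref{eq:var} and $\|L\|\le Cd$, both $\|u-w\|$ and $\|f-\bar Lw/d\|$ are $O_P(\sqrt{s/d})$. The vector $\bar Lw$ is supported on $S$, and $\Pi\bar Lw/d=(1-\lambda)\Pi w$. Therefore
\begin{equation}\label{eq:f}
\|\Pi f-(1-\lambda)\Pi w\|_1=O_P(s/\sqrt d).
\end{equation}
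Moreover, $g-w=(\Id-P)(u-w)-(P-W/d)w-Ww/d$, and $\|Ww/d\|_\infty\le Cs/n$. Hence
\begin{equation}\label{eq:g}
\sum_{j\in S}(g_j-w_j)^2=o_P(s).
\end{equation}

\paragraph{Step 3: block averages.}
Let $\chi$ be the indicator vector of a block, and let $\zeta_t=QP^t(dD^{-1}\chi)-\lambda^tQ\chi$. By \eqref{eq:deg}, $\|dD^{-1}\chi-\chi\|\le C\sqrt{n/d}$. With \eqref{eq:op}, this gives $\|\zeta_t\|\le C(t+1)\rho^t\sqrt{n/d}$ for $t\ge0$, so $\sum_t\|\zeta_t\|_1\le Cn/\sqrt d$. The matrix $P^tD^{-1}$ is symmetric and $Qf=f$, so
\[
\chi^\top P^tg=f^\top QP^t(dD^{-1}\chi)=\lambda^t\chi^\top f+f^\top\zeta_t .
\]
By \eqref{eq:sym}, $\sum_t|f^\top\zeta_t|=O_P(s/\sqrt d)$. Summing over the blocks and using \eqref{eq:f} and \eqref{eq:par},
\begin{equation}\label{eq:block}
\sum_{t\ge0}\big\|\Pi P^tg-\lambda^t(1-\lambda)\Pi w\big\|_1=O_P(s/\sqrt d)=o_P(n\nu).
\end{equation}

\paragraph{Step 4: good walks.}
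Call a node $j$ \emph{regular} if $|d_j-d|\le d^{3/4}$. By Bernstein's inequality, a node is irregular with probability at most $d^{-2}$. This remains true given that a fixed self-avoiding path is present in $G$. A walk is \emph{good} if it is self-avoiding and all its nodes are regular. We have
\[
(P^\tau g)_j=\sum\frac{g_{j_0}}{d_{j_1}\cdots d_{j_\tau}},
\]
where the sum runs over the walks $j_0,\dots,j_\tau=j$ in $G$ with $j_0\in S$. Write $P^\tau g=y+z$, where $y$ collects the good walks. Both $|y|$ and $|z|$ are at most $P^\tau|g|$ entrywise, so
\begin{equation}\label{eq:yz}
\|y\|_1\le Cs,\qquad\|z\|\le C\sqrt s .
\end{equation}
Let $\pi_j$ be the probability that a random walk of length $\tau$ on $G$, started at $j$, is not good. This walk meets itself with probability at most $Cr^2/d$. For visits to the set $U$ of irregular nodes, apply \eqref{eq:sym} to the vectors $P^t1_U$, $t\le\tau$. As the degrees are comparable, we find
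\begin{equation}\label{eq:z}
\|z\|_1\le C\sum_{j\in S}\pi_j=O_P(sr^2/d).
\end{equation}
By \eqref{eq:par}, a product of $\tau$ degrees of regular nodes is $(1+o(1))d^\tau$. So each seed starts at most $(1+o(1))d^\tau$ good walks of length $\tau$. By \eqref{eq:z}, the seeds of $S_h$ start $(1+o_P(1))s_hd^\tau$ of them in total.

\paragraph{Step 5: most walks end at distinct nodes.}
Let $M_j$ be the number of self-avoiding paths of length $\tau$ between $j$ and $S$. Then $\E\sum_jM_j\le sd^\tau$. Let $\Gamma'$ be the set of $j\in\Gamma$ such that $M_j=1$ and the unique path is good. We claim that
\begin{equation}\label{eq:M}
\sum_{j\notin\Gamma'}M_j^2=o_P(sd^\tau).
\end{equation}
A node $j\notin\Gamma'$ with $M_j=1$ is either at distance less than $\tau$ from $S$, or the end of a path through an irregular node. The expected number of such nodes is at most $2sd^{\tau-1}+rsd^{\tau-2}=o(sd^\tau)$.

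For $M_j\ge2$, which requires $\tau\ge1$, we use $M_j^2\le2M_j(M_j-1)$. Condition on the presence of a path $\gamma$ from $j$ to $S$, and count the other paths $\gamma'$ from $j$ to $S$. A step of $\gamma'$ has weight $1$ if it follows an edge of $\gamma$. Otherwise we call it new, and its weight is the corresponding entry of $W$. The steps leaving any node have total weight at most $d+2$. Since $\gamma'\ne\gamma$, some step is new.
\begin{itemize}
\item The paths whose last step is new have total weight at most $(d+2)^{\tau-1}sp$.
\item For the other paths, the last new step has rank $t\le\tau-1$ and ends at one of the $r$ nodes of $\gamma$. After it, there are at most two ways to continue along $\gamma$. The total weight is at most $2rp\sum_{t=1}^{\tau-1}(d+2)^{t-1}$.
\end{itemize}
As $r\le d$ and $p\le Cd/n$, both totals are $O(sd^\tau/n)=o(1)$. Thus $\E\sum_jM_j(M_j-1)=o(sd^\tau)$, which proves \eqref{eq:M}.

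The unique path of a node $j\in\Gamma'$ joins it to $\sigma(j)$. So \eqref{eq:M} and the count of good walks in Step 4 prove the last assertion of the lemma. For $j\in\Gamma'$ we have $y_j=(1+o(1))d^{-\tau}g_{\sigma(j)}$, and each seed occurs as $\sigma(j)$ at most $2d^\tau$ times. For $j\notin\Gamma'$ we have $|y_j|+d^{-\tau}|x_j|\le Cd^{-\tau}M_j$. By \eqref{eq:g} and \eqref{eq:M}, and since $sd^{-\tau}=nd\nu^2$,
\begin{equation}\label{eq:y}
\|y-d^{-\tau}x\|=o_P(\sqrt{nd}\,\nu),\qquad\|y\|=O_P(\sqrt{nd}\,\nu).
\end{equation}

\paragraph{Step 6: summing the series.}
Split \eqref{eq:series} as
\[
u=\sum_{t<r}P^tg-\sum_{t<r}(\Id-Q)\Pi P^tg+\sum_{t\ge r}Q\Pi P^tg+\sum_{t\ge1}(\Id-\Pi)P^t(y+z).
\]
Call a vector \emph{negligible} if its $\ell^1$ norm is $o_P(n\nu)$. The first sum vanishes at distance at least $r$ from $S$. Since $Q\Pi w=\Pi w$, \eqref{eq:block} shows that the second sum is negligible, and that the third equals $\lambda^r\Pi w$ up to a negligible vector.

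Consider the contribution of $z$ to the last sum, and let $t_0=\lceil r\log d/\log(1/\rho)\rceil$. By \eqref{eq:z} and \eqref{eq:par}, the terms $t\le t_0$ have total $\ell^1$ norm $O_P(sr^3\log d/d)=O_P(s/\sqrt d)$. By \eqref{eq:op} and \eqref{eq:yz}, the terms $t>t_0$ have total $\ell^1$ norm at most $C\sqrt{ns}\,d^{-r}=Cn\nu d^{-r/2}$. Both parts are negligible.

For the contribution of $y$, \eqref{eq:yz}, \eqref{eq:y} and \eqref{eq:par} give
\[
\|Py\|\le\frac{C\|y\|}{\sqrt d}+\frac{C\|y\|_1}{\sqrt n}=O_P\Big(\sqrt n\,\nu+\frac s{\sqrt n}\Big),
\qquad\text{so}\quad\sqrt{\frac nd}\,\|Py\|=o_P(n\nu).
\]
By \eqref{eq:op}, the terms $t\ge2$ have total $\ell^1$ norm at most $C\sqrt{n/d}\,\|Py\|$, so they are negligible. By \eqref{eq:deg} and Cauchy--Schwarz, the same bound holds for $Py-Ay/d=(\Id-D/d)Py$. What remains is
\[
(\Id-\Pi)Ay/d=(\Id-\Pi)(A-W)y/d .
\]
By \eqref{eq:y}, replacing $y$ with $d^{-\tau}x$ changes it by a negligible vector. \qed

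\section{Proof of Theorem \ref{th:few}}

Suppose that Lemma \ref{lem:few} applies to some $r$. Set $N=sd^r/n$ and $\xi=d^{-r}(A-W)x$. W.h.p., $\|x\|^2\le Csd^{r-1}$, and so
\begin{equation}\label{eq:xi}
\|\xi\|\le C\sqrt n\,\nu,\qquad\|\Pi\xi\|_\infty\le C\nu .
\end{equation}
On $V_k$, the vector $\lambda^r\Pi w$ equals
\begin{equation}\label{eq:signal}
\lambda^rKa_kb_k/n\ \asymp\ \lambda^rs/n\ =\ \lambda^r\sqrt N\,\nu .
\end{equation}

\paragraph{Sufficiency.}
Condition \eqref{eq:crit} implies $\lambda^{2r}d\to\infty$. As $\lambda\le1-c_0$, this gives $r\le C\log d$, and then $\log(n/s)\le r\log d\le C\log^2d$. So Lemma \ref{lem:few} applies. Since $\lambda^{2r}N\to\infty$, the signal \eqref{eq:signal} is much larger than $\nu$. By \eqref{eq:xi} and the bound on $e$, only $o_P(n)$ nodes have $|((\Id-\Pi)\xi)_i|+|e_i|$ above half of the signal. Hence $u^{kl}_i>0$ for all but $o_P(n)$ nodes of $V_k$, for every pair $k\ne l$.

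\paragraph{Necessity.}
If no sequence $r_n$ satisfies \eqref{eq:crit}, then
\begin{equation}\label{eq:kappa}
\max_{r\ge1}\ \min\Big(\frac{n}{sd^{r-1}},\ \frac{s(\lambda^2d)^r}{n}\Big)
\end{equation}
is bounded along a subsequence. Let $r'\ge1$ be the least integer with $sd^{r'}\ge n$. Along a further subsequence, $sd^{r'-1}/n$ has a limit in $[0,1]$. If the limit is $0$, take $r=r'$. Otherwise $r'\ge2$, because $s\ll n$, and we take $r=r'-1$. In both cases $sd^{r-1}\ll n$ and $N\ge c$. As \eqref{eq:kappa} is bounded, $\lambda^{2r}N\le C$.

Fix $k\ne l$. By Lemma \ref{lem:few}, \eqref{eq:xi} and \eqref{eq:signal}, there is a constant $C_1$ such that
\begin{equation}\label{eq:up}
u_i\le\xi_i+C_1\nu\qquad\text{for all but $o_P(n)$ nodes $i\in V_k$}.
\end{equation}
Explore $G$ by breadth-first search from $S$, revealing all pairs that contain a node at distance at most $r-2$ from $S$. Nothing is revealed if $r=1$. This determines $\Gamma$, $\sigma$ and $x$, as well as the set $V'$ of nodes of $V_k$ at distance at least $r$ from $S$. W.h.p., $|V'|\ge n/(2K)$, and for each $h$ the number of $j\in\Gamma$ with $\sigma(j)\in S_h$ is between $s_hd^{r-1}/2$ and $2s_hd^{r-1}$. Condition on such an outcome.

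The pairs between $V'$ and $\Gamma$ have not been revealed, so the $\xi_i$, $i\in V'$, are independent and identically distributed. Let $X_i$ be the number of neighbors $j\in\Gamma$ of $i$ with $\sigma(j)\in S_l$. Since $d^r\nu=\sqrt N$,
\[
\frac{\xi_i}{\nu}=\frac{b_l(X_i-\E X_i)+Y_i}{\sqrt N},
\]
where $b_l\le-c$, $\E X_i\asymp N$, and $Y_i$ is centered, independent of $X_i$, with variance at most $CN$. By Chebyshev's inequality, $Y_i\le C\sqrt N$ with probability at least $1/2$.

The variable $X_i$ is a sum of independent Bernoulli variables with parameters at most $p\to0$. Along any subsequence where $\E X_i\to\infty$, it satisfies the central limit theorem. Along any subsequence where $\E X_i$ has a finite limit, which is positive, it converges to a Poisson law. Both limit laws are unbounded above. So for each fixed $M$, the probability that $X_i-\E X_i\ge M\sqrt N$ is bounded away from zero for large $n$, uniformly over the outcomes considered.

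It follows that $\Pr(\xi_i<-C_1\nu)\ge c$. By the law of large numbers, w.h.p.\ a positive fraction of the nodes of $V'$ satisfy $\xi_i<-C_1\nu$. By \eqref{eq:up}, all but $o_P(n)$ of them are misclassified. \qed

\section{Proof of Proposition \ref{pr:partial}}

With partial centering, the score of label $k$ minus that of label $l$ at a node $i\in F_k$ equals $w_i$ minus the mean of $w$ over the free nodes. If $K=2$, then $w$ is a positive constant on $F_k$ and a negative constant on $F_l$. So this difference is positive.

In general, as $1^\top w=0$, the difference equals
\begin{equation}\label{eq:partial}
\theta_kb_k+\frac1{n-s}\sum_hs_hb_h=\theta_kb_k+\frac{s_k-s_l-s(m_k-m_l)}{n-s}.
\end{equation}
Let $K\ge3$, and fix $p>q>0$ and $0<\eta_2<\eta_1<1/K$. Take equal blocks, $s_1=\lfloor\eta_1n\rfloor$, $s_2=\lfloor\eta_2n\rfloor$ and $s_3=\dots=s_K=1$. As $n\to\infty$, $\theta_h$ and $m_h$ tend to $0$ for $h\ge3$. The ratio
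\[
\frac{a_h}{s_h}=\frac{n(p-q)/K+nq}{s_h(p-q)+nq}
\]
has a strictly smaller limit for $h=1$ than for $h=2$. So $m_1$ tends to some $m<\eta_1/(\eta_1+\eta_2)$. For $(k,l)=(K,1)$, expression \eqref{eq:partial} tends to
\[
\frac{(\eta_1+\eta_2)m-\eta_1}{1-\eta_1-\eta_2}<0 .
\]
For large $n$, every free node of block $K$ is therefore misclassified. \qed

\end{document}
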